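\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title{\bf Indefinite Linear-Quadratic Mean-Field Games without Public Observation: A Uniformly Convex Limit Need Not Give an $\varepsilon$-Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We remove the public observation of the common noise from the indefinite partially observed mean-field game of Chen, Nie and Wu. The dynamics have constant matrices and one common noise. The private signals have nondegenerate noise and no direct control term. Uniform convexity of the limiting problem and existence of a relaxed compensator are then no longer equivalent. Suppose that the data are centered, that an agent's own exposure to the common noise is invisible in her limiting signal, and that the cost is uniformly convex over deterministic controls. We construct a mean-field equilibrium, which gives an $O(1/N)$-Nash equilibrium if a relaxed compensator exists. If instead the full-information cost is nonconvex and the aggregate exposure is visible, in an explicit algebraic sense, then for every large $N$ the game has no open-loop $\varepsilon$-Nash equilibrium for any finite $\varepsilon$. In that case the Nash error of the mean-field strategies against deviations bounded in $L^p(\Omega;L^2(0,T))$ has exact order $N^{2-p}$ for $2\le p\le3$, and we identify its positive limit for $p=2$. A portfolio game exhibits both regimes.

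\vspace{2mm}\noindent\textbf{Keywords.}\quad Mean-field game, Hidden common noise, Indefinite linear-quadratic control, Relaxed compensator, Dual effect.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 91A16, 49N10, 93E11, 93E20

\section{Introduction}
Fix $T>0$ and a complete probability space carrying independent standard Brownian motions $W^0$, $W^i$ and $\overline W^i$, $i\ge1$, of dimensions $1$, $d$ and $k$. Let $\mathscr F$ be the filtration of all these processes and $\mathscr F^0$ that of the common noise $W^0$. All filtrations are completed. A superscript $(N)$ denotes an average over the agents $\mathcal A_1,\dots,\mathcal A_N$.

\subsection{Motivation}\label{motivation}
Consider $N$ fund managers investing in an asset whose price is not quoted before time $T$. Manager $\mathcal A_i$ holds the amount $u^i$. Her discounted gain $x^{i,1}$ and her unexpected liability $x^{i,2}$ start from zero and satisfy
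\[
\dd x^{i,1}_t=B_0u^i_t\dd t+F_0u^i_t\dd W^0_t,\qquad \dd x^{i,2}_t=\dd W^i_t,\qquad B_0,F_0>0 .
\]
She receives noisy reports on her own liability and on the average gain of the industry,
\[
\dd y^{i,1}_t=x^{i,2}_t\dd t+\dd\overline W^{i,1}_t,\qquad \dd y^{i,2}_t=G_0x^{(N),1}_t\dd t+\dd\overline W^{i,2}_t .
\]
Positions are costly, and her reward is convex in her relative surplus.

\textbf{Problem (EX).} With $s^i=x^{i,1}-x^{i,2}$, $R,\gamma>0$ and $\alpha\in\mathbb R$, each manager uses her own reports to minimize
\[
\frac12\E\Big[\int_0^TR|u^i_t|^2\dd t-\gamma\big|s^i_T-\alpha s_T^{(N)}\big|^2\Big].
\]

In the mean-field equilibrium found below, the positions net out and the second report is pure noise. No manager can change this, since she has no influence on the average. For finite $N$, however, a position of order $N$ moves the average, and the report then tells her how the asset has performed. With indefinite weights this information can be worth more than the position costs.

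We study this effect in the model of Chen, Nie and Wu \cite{CNW}. The state and the private signal of $\mathcal A_i$ are
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x^i_t&=\big(Ax^i_t+Bu^i_t+\bar Ax^{(N)}_t+\bar Bu^{(N)}_t+b_t\big)\dd t+\sigma\dd W^i_t+\bar\sigma\dd\overline W^i_t\\
&\quad+\big(Dx^i_t+Fu^i_t+\bar Dx^{(N)}_t+\bar Fu^{(N)}_t+\bar b_t\big)\dd W^0_t,\qquad x^i_0=x,\\
\dd y^i_t&=\big(Gx^i_t+\bar Gx^{(N)}_t\big)\dd t+\dd\overline W^i_t,\qquad y^i_0=0,
\end{aligned}\right.
\end{equation}
with $x^i\in\mathbb R^n$, $u^i\in\mathbb R^m$ and $y^i\in\mathbb R^k$. Her cost is
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_i(u^i,u^{-i})=\frac12\E\Big[\int_0^T\Big\{&\langle Q(x^i-\alpha_1x^{(N)})+2q,\,x^i-\alpha_1x^{(N)}\rangle\\
&+\langle R(u^i-\beta_1u^{(N)})+2r,\,u^i-\beta_1u^{(N)}\rangle\\
&+2\langle S(u^i-\beta_2u^{(N)}),\,x^i-\alpha_2x^{(N)}\rangle\Big\}\dd t\\
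&+\langle L_T(x^i_T-\alpha_3x_T^{(N)})+2l_T,\,x^i_T-\alpha_3x_T^{(N)}\rangle\Big].
\end{aligned}
\end{equation}
In \cite{CNW} all agents also see a public process that generates $\mathscr F^0$. The limiting problem is then uniformly convex exactly when a relaxed compensator exists. We ask the following question. \emph{If the public observation is removed, which of these two conditions makes the mean-field strategies an approximate Nash equilibrium?}

\subsection{Literature review and contributions}
Since \cite{HMC,LL}, the main justification of a mean-field equilibrium has been that it gives an $\varepsilon$-Nash equilibrium of large games. For partially observed linear-quadratic (LQ) models with uncontrolled diffusion, see \cite{BFH,FC}, and see \cite{SX} for a single controller. Indefinite stochastic LQ control goes back to \cite{CLZ}. Its relation to uniform convexity is established in \cite{SLY}, and the equivalent cost functionals behind relaxed compensators come from \cite{Yu}. The paper \cite{CNW} combines these themes when the noise multiplying the control is observed.

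That a control can also produce information is the classical dual effect \cite{BT}. Its value in discrete-time LQ problems with bilinear observations was recently studied in \cite{MZ}. The closest work on games is that of Armilio, Campi and \c{C}etin \cite{ACC}. In a Kyle--Back model they point out that a deviation changes the deviator's own information. They prove an $O(1/N)$-Nash property for large $N$ under a compatibility condition that excludes informative deviations. We allow such deviations and estimate what they gain. Failures of the approximate Nash property are known in other settings: with absorption and degenerate noise \cite[Section 7]{CF}, and in robust games \cite{Wang}. The failure found here is caused by information, and it occurs with linear dynamics and a uniformly convex limiting problem.

\begin{center}\small
\begin{tabular}{|c|c|c|}
\hline
Literature & Noise multiplying the control & Approximate Nash property\\\hline
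Bensoussan, Feng \& Huang \cite{BFH} & None & Holds\\\hline
Armilio, Campi \& \c{C}etin \cite{ACC} & None & Holds for compatible deviations\\\hline
Chen, Nie \& Wu \cite{CNW} & Observed & Holds\\\hline
This paper & Hidden & Can fail for all large $N$\\\hline
\end{tabular}
\end{center}

Let $\mu$ and $\nu$ be the convexity moduli of the limiting cost over $\mathscr F^0$-adapted and over deterministic controls. Then $\mu\le\nu$, and a relaxed compensator exists exactly when $\mu>0$. Definition \ref{rev} gives two algebraic conditions, \emph{revealing} and \emph{screened}, which say whether exposure to $W^0$ shows in a signal. They are complementary when the diffusion does not depend on the state. For constant system matrices we prove the following.

(1) If the individual system is revealing, the quadratic growth rate of the partially observed limiting cost equals $\mu$, however weak the signal is (Theorem \ref{thm:limit}).

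(2) If the individual system is screened, the data are centered and $\nu>0$, there is a mean-field equilibrium whose control problem is uniformly convex (Proposition \ref{prop:mfe}). It gives an $O(1/N)$-Nash equilibrium if $\mu>0$, or if the aggregate system is also screened (Theorem \ref{thm:main}).

(3) In the setting of (2), if $\mu<0$ and the aggregate system is revealing, then for large $N$ no strategy profile is an open-loop $\varepsilon$-Nash equilibrium for any finite $\varepsilon$ (Theorem \ref{thm:none}).

(4) In the setting of (3), the Nash error against deviations of $L^p(\Omega;L^2)$-norm at most a fixed $\rho$ has exact order $N^{2-p}$ for $2\le p\le3$. For $p=2$ it tends to $|\mu|\rho^2/2$ (Theorem \ref{thm:main}). Thus an $L^2$ bound on deviations, which is the key estimate in \cite{CNW}, no longer suffices even if it is imposed. These rates hold whether the other agents keep their control processes or their feedback laws.

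\subsection{Notations and terminology}
For a process $v$ and $2\le p<\infty$, put
\[
\|v\|_p=\Big(\E\Big(\int_0^T|v_t|^2\dd t\Big)^{p/2}\Big)^{1/p},\qquad \|v\|=\|v\|_2,\qquad [v]_p=\Big(\E\sup_{t\le T}|v_t|^p\Big)^{1/p},
\]
and let $\|v\|_\infty^2$ be the essential supremum of $\int_0^T|v_t|^2\dd t$. The spaces $\HH$ and $\HH^0$ consist of the $\mathbb R^m$-valued $\mathscr F$-progressive, respectively $\mathscr F^0$-progressive, processes with $\|v\|<\infty$. We write $\int v$ for the process $t\mapsto\int_0^tv_s\dd s$, and $R\gg0$ for uniform positive definiteness. An operator on processes is \emph{causal} if, for every stopping time $\tau$, its output on $[0,\tau]$ depends only on its input on $[0,\tau]$. Unless stated otherwise, constants $C,C_p$ do not depend on $N$ or on the controls.

Section \ref{sec:form} formulates the game. Section \ref{sec:limit} treats the limiting problem and Section \ref{sec:nash} the finite game. Section \ref{sec:app} returns to Problem (EX).

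\section{Problem Formulation}\label{sec:form}
The following assumption holds throughout.

\textbf{(H1)} The matrices in \eqref{state} are constant. The functions $b,\bar b,Q,S,R,q,r$ are deterministic and bounded. The weights $Q,R,L_T$ are symmetric, with no sign condition, and $x,L_T,l_T,\alpha_j,\beta_j$ are constant.

A constant invertible matrix in front of the observation noise can be absorbed into $G$ and $\bar G$. We call $\Sigma=(A,B,D,F,G)$ the \emph{individual system} and
\[
\Sigma^+=(A^+,B^+,D^+,F^+,G^+)=(A+\bar A,B+\bar B,D+\bar D,F+\bar F,G+\bar G)
\]
the \emph{aggregate system}. The response $\xi^v$ of $\Sigma$ to $v\in\HH$ solves
\[
\dd\xi^v_t=(A\xi^v_t+Bv_t)\dd t+(D\xi^v_t+Fv_t)\dd W^0_t,\qquad\xi^v_0=0,
\]
and its output is $G\xi^v$. The response of $\Sigma^+$ is denoted by $\eta^v$. Both are causal, and the standard SDE estimate gives $[\xi^v]_p+[\eta^v]_p\le C_p\|v\|_p$. We split $\xi^v=\bar\xi^v+\tilde\xi^v$, where
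\[
\bar\xi^v_t=\int_0^te^{A(t-s)}Bv_s\dd s,\qquad\tilde\xi^v_t=\int_0^te^{A(t-s)}(D\xi^v_s+Fv_s)\dd W^0_s .
\]
As in \cite{CNW}, a strategy must be adapted to the signal both before and after the known effect of the control is subtracted.

\begin{definition}\label{adm}
The net signal of $\mathcal A_i$ is $z^i=y^i-\int G\bar\xi^{u^i}$. Given the other controls, $u^i\in\HH$ is admissible if it is progressive for the filtration of $y^i$ and for that of $z^i$. A profile $u$ of admissible controls is an open-loop $\varepsilon$-Nash equilibrium if $\mathcal J_i(u^i,u^{-i})\le\mathcal J_i(\tilde u,u^{-i})+\varepsilon$ for every $i$ and every $\tilde u$ that is admissible given the processes $u^{-i}$.
\end{definition}

Suppose that on each interval $[t_j,t_{j+1})$ of a finite grid, $u^i$ is a bounded Borel function of $y^i|_{[0,t_j]}$. By induction on $j$, the paths $y^i|_{[0,t_j]}$ and $z^i|_{[0,t_j]}$ determine each other. Hence such \emph{sampled} controls are admissible.

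\begin{definition}\label{rev}
A system $(A,B,D,F,G)$ is \emph{screened} if $GA^jD=0$ and $GA^jF=0$ for all $j\ge0$. It is \emph{revealing} if there are a row vector $g$ and an integer $j_0\ge0$ such that
\[
gGA^jD=0,\quad gGA^jF=0\quad(0\le j<j_0),\qquad gGA^{j_0}F\ne0 .
\]
\end{definition}

A system with $GF\ne0$ is revealing. A system with $D=0$ is either screened or revealing.

Define the quadratic form
\[
\QQ(v)=\E\Big[\int_0^T\big\{\langle Q\xi^v,\xi^v\rangle+2\langle Sv,\xi^v\rangle+\langle Rv,v\rangle\big\}\dd t+\langle L_T\xi^v_T,\xi^v_T\rangle\Big],
\]
which is bounded on $\HH$, and the two moduli
\[
\mu=\inf\{\QQ(v):v\in\HH^0,\ \|v\|=1\},\qquad\nu=\inf\{\QQ(v):v\text{ deterministic},\ \|v\|=1\}.
\]
Conditioning on the Brownian motions other than $W^0$ gives
\begin{equation}\label{mu}
\QQ(v)\ge\mu\|v\|^2,\qquad v\in\HH.
\end{equation}
For an absolutely continuous symmetric matrix function $P$, put
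\[
Q^P=Q+\dot P+PA+A^\top P+D^\top PD,\quad S^P=S+PB+D^\top PF,\quad R^P=R+F^\top PF.
\]
Following \cite{CNW}, $P$ is a \emph{relaxed compensator} if $R^P\gg0$, $Q^P\ge S^P(R^P)^{-1}(S^P)^\top$ and $P_T\le L_T$. By \cite[Theorem 4.5]{SLY}, $\mu>0$ if and only if the Riccati equation
\begin{equation}\label{ric}
Q^\Pi=S^\Pi(R^\Pi)^{-1}(S^\Pi)^\top,\qquad\Pi_T=L_T,\qquad R^\Pi\gg0
\end{equation}
has a solution on $[0,T]$. As shown in \cite{CNW}, this is equivalent to the existence of a relaxed compensator. Replacing $R$ by $R-\delta I$ lowers both moduli by $\delta$, so $\mu$ can be computed from \eqref{ric}.

Let $\Lambda$ solve the linear equation $Q^\Lambda=0$, $\Lambda_T=L_T$. It\^o's formula for $\langle\Lambda\xi^v,\xi^v\rangle$ gives
\[
\QQ(v)=\E\int_0^T\big\{\langle R^\Lambda v,v\rangle+2\langle S^\Lambda v,\bar\xi^v\rangle\big\}\dd t+2\E\int_0^T\langle S^\Lambda v,\tilde\xi^v\rangle\dd t .
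\]
The last term vanishes for deterministic $v$. Applying the definition of $\nu$ to each path in the first term, we obtain
\begin{equation}\label{nu}
\QQ(v)\ge\nu\|v\|^2+2\E\int_0^T\langle S^\Lambda v,\tilde\xi^v\rangle\dd t,\qquad v\in\HH .
\end{equation}
So a control can go below $\nu$ only by being correlated with its own past exposure $\tilde\xi^v$.

\section{The Limiting Control Problem}\label{sec:limit}
Let $u^0\in\HH^0$, and let $x^0$ be continuous and $\mathscr F^0$-adapted with $[x^0]_2<\infty$. Replace $(x^{(N)},u^{(N)})$ by $(x^0,u^0)$ in \eqref{state}--\eqref{cost}. Denote the resulting state, signal and cost by $X^u$, $Y^u$ and $J(u)$, omitting the index $i$.

\textbf{Problem (MFD).} Minimize $J$ over the controls that are admissible, in the sense of Definition \ref{adm}, for the signal $Y^u$.

A \emph{mean-field equilibrium} consists of $(x^0,u^0)$ and an optimal $u^*$ satisfying the consistency condition $x^0_t=\E[X^{u^*}_t|\mathscr F^0_t]$, $u^0_t=\E[u^*_t|\mathscr F^0_t]$.

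\subsection{Revealing systems}
The next lemma says that a revealing system can imitate any full-information control from a slightly corrupted output. The corruption is arbitrary, which will give estimates uniform in $N$. The proof is in Appendix \ref{app}.

\begin{lemma}\label{probe}
Let $(A,B,D,F,G)$ be any revealing system, $f\in\HH^0$ and $\epsilon>0$. There are times $0<t_0<\dots<t_J=T$, bounded Lipschitz maps $\psi_j:C([0,t_j];\mathbb R^k)\to\mathbb R^m$ and a constant $C_\epsilon$ with the following property. For every continuous $\mathscr F$-adapted process $\mathfrak n$, the control defined recursively by
\[
\pi=0\text{ on }[0,t_0),\qquad\pi=\psi_j(\zeta|_{[0,t_j]})\text{ on }[t_j,t_{j+1}),\qquad\zeta=\textstyle\int G\xi^\pi+\mathfrak n,
\]
satisfies $\|\pi-f\|\le\epsilon+C_\epsilon[\mathfrak n]_2$.
\end{lemma}

\begin{theorem}\label{thm:limit}
Let (H1) hold and let $\Sigma$ be revealing. For every $(x^0,u^0)$,
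\[
\liminf_{\|u\|\to\infty,\ u\text{ admissible}}\frac{2J(u)}{\|u\|^2}=\mu .
\]
Hence $J$ grows quadratically on the admissible controls if and only if a relaxed compensator exists, and $\inf J=-\infty$ if $\mu<0$.
\end{theorem}
\begin{proof}
We have $|2J(u)-\QQ(u)|\le C(1+\|u\|)$, with $C$ depending on $(x^0,u^0)$. By \eqref{mu}, the lower limit is at least $\mu$. Conversely, take $f\in\HH^0$ with $\|f\|=1$, and apply Lemma \ref{probe} with $\mathfrak n=Y^0/\lambda$, where $Y^0$ is the signal under the zero control. For $u=\lambda\pi$ we have $\zeta=Y^u/\lambda$, so $u$ is sampled and hence admissible. Letting $\lambda\to\infty$ and then $\epsilon\to0$ shows that the lower limit is at most $\QQ(f)$.
\end{proof}

\begin{remark}\label{gap}
When $D\ne0$, ``revealing'' cannot be replaced by ``not screened'' in Lemma \ref{probe}. Take $\dd\xi^1=v\dd W^0$ and $\dd\xi^2=\xi^1\dd W^0$, with output $\xi^2$. For $\mathfrak n=0$, every $\pi$ as in the lemma is unchanged by $W^0\mapsto-W^0$, and so is orthogonal to $f=W^0$.
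\end{remark}

\subsection{Optimal decentralized strategy and consistency condition}
We now turn to the case in which the limiting agent cannot probe the common noise.

\textbf{(H2)} $\Sigma$ is screened, $\nu>0$, and the data are centered: $x,b,\bar b,q,r,l_T$ vanish.

Since $\nu>0$, \cite[Theorem 4.5]{SLY} applies to the dynamics of $\bar\xi^v$ with weights $(0,S^\Lambda,R^\Lambda,0)$. It gives $R^\Lambda\gg0$ and a solution of
\[
\dot K+KA+A^\top K-\Theta^\top R^\Lambda\Theta=0,\qquad K_T=0,\qquad\Theta=(R^\Lambda)^{-1}(KB+S^\Lambda)^\top .
\]
Introduce the Gaussian pair
\begin{equation}\label{Z}
\dd Z_t=AZ_t\dd t+\sigma\dd W^i_t+\bar\sigma\dd\overline W^i_t,\quad Z_0=0,\qquad z^*=\textstyle\int GZ+\overline W^i .
\end{equation}
Let $\hat Z$ be the Kalman--Bucy filter of $Z$ given $z^*$. The error $e_t=Z_t-\hat Z_t$ is centered Gaussian and independent of $z^*|_{[0,t]}$. Define $u^*$ by
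\begin{equation}\label{ustar}
u^*=-\Theta(\hat Z+\bar\xi^{u^*}),\qquad\dd\hat Z_t=A\hat Z_t\dd t+\mathcal K_t(\dd z^*_t-G\hat Z_t\dd t),\quad\hat Z_0=0,
\end{equation}
where the Kalman gain $\mathcal K$ is deterministic and $C^1$. This is a finite-dimensional linear system driven by $z^*$. Thus $u^*=\Phi(z^*)$, where $\Phi(z)_t=\int_0^t\phi(t,s)\dd z_s$ with a bounded deterministic kernel. Integration by parts gives $|\Phi(z)_t|\le C\sup_{s\le t}|z_s|$.

\begin{remark}\label{rem:adm}
Let $z$ be the net signal of a control $u$. Suppose that on each interval $[t_j,t_{j+1})$ of a finite grid, $u=\theta_j\Phi(z)+\theta_j'$, where $\theta_j\in\mathbb R$ and $\theta'_j\in\mathbb R^m$ are bounded Borel functions of $z|_{[0,t_j]}$. Then $u$ is admissible. Indeed, substituting $z=y-\int G\bar\xi^u$ gives on each successive interval a linear Volterra equation for $u$ whose data are adapted to $y$.
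\end{remark}

\begin{proposition}\label{prop:mfe}
Under (H1)--(H2), $(x^0,u^0)=(0,0)$ and $u^*$ form a mean-field equilibrium, and every admissible $u$ satisfies
\[
J(u)-J(u^*)\ge\frac\nu2\|u-u^*\|^2.
\]
Put $X^*=X^{u^*}$ and $\tilde X^*_t=\int_0^te^{A(t-s)}(DX^*_s+Fu^*_s)\dd W^0_s$. For every $v\in\HH$ we have $J(u^*+v)-J(u^*)=\ell(v)+\frac12\QQ(v)$, where
\begin{equation}\label{ell}
\ell(v)=\E\int_0^T\big\{\langle R^\Lambda\Theta e,\,v+\Theta\bar\xi^v\rangle+\langle S^\Lambda v,\tilde X^*\rangle\big\}\dd t .
\end{equation}
\end{proposition}
\begin{proof}
Write $X^u=V^u+\tilde X^u$, with $V^u=Z+\bar\xi^u$ and $\tilde X^u_t=\int_0^te^{A(t-s)}(DX^u_s+Fu_s)\dd W^0_s$. It\^o's formula for $\langle\Lambda X^u,X^u\rangle$ and $\langle KV^u,V^u\rangle$ gives, for $u\in\HH$,
\[
2J(u)=\text{const}+\E\int_0^T\big\{\langle R^\Lambda(u+\Theta V^u),u+\Theta V^u\rangle+2\langle S^\Lambda u,\tilde X^u\rangle\big\}\dd t .
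\]
The process $W^0$ remains a Brownian motion when $(W^i,\overline W^i)$ is revealed at time zero. So square-integrable integrals against $\dd W^0$ are orthogonal to all square-integrable functionals of $(W^i,\overline W^i)$. In particular $\E\langle S^\Lambda_tu^*_t,\tilde\xi^v_t\rangle=0$. Since $u^*+\Theta V^{u^*}=\Theta e$, expansion at $u^*$ gives \eqref{ell}.

Screening gives $G\tilde X^u=0$, so the net signal equals $z^*$ for every $u$. By Remark \ref{rem:adm}, $u^*$ is admissible. If $u$ is admissible, then $v=u-u^*$ is adapted to $z^*$. Hence $\ell(v)=0$, and \eqref{nu} gives $\QQ(v)\ge\nu\|v\|^2$. Finally, $(X^*,u^*)$ changes sign with $(W^i,\overline W^i)$, so its conditional mean given $W^0$ is zero.
\end{proof}

\section{$\varepsilon$-Nash Equilibrium}\label{sec:nash}

\subsection{Nonexistence when the compensator condition strictly fails}
Fix the other control processes and change $u^i$ from $0$ to $u$. Averaging and subtracting in \eqref{state} shows that $x^{(N)}$ changes by $\eta^u/N$, and $x^i-x^{(N)}$ by $(1-1/N)\xi^u$. So $y^i$ changes by the integrated output of the system
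\[
\Sigma_N=\left(\begin{pmatrix}A&0\\0&A^+\end{pmatrix},\begin{pmatrix}B\\B^+\end{pmatrix},\begin{pmatrix}D&0\\0&D^+\end{pmatrix},\begin{pmatrix}F\\F^+\end{pmatrix},\Big(\tfrac{N-1}NG,\ \tfrac1NG^+\Big)\right).
\]

\begin{theorem}\label{thm:none}
Let (H1) hold and $\mu<0$. Assume one of the following:

(a) $\Sigma$ is screened and $\Sigma^+$ is revealing;

(b) $GF\ne0$ or $G^+F^+\ne0$;

(c) $D=\bar D=0$, and $\Sigma,\Sigma^+$ are not both screened.

\noindent Then there is $N_0$ such that, for all $N\ge N_0$, all $i$ and all $u^{-i}\in\HH^{N-1}$,
\[
\inf_{u\text{ admissible}}\mathcal J_i(u,u^{-i})=-\infty .
\]
In particular, there is no open-loop $\varepsilon$-Nash equilibrium for any $\varepsilon<\infty$.
\end{theorem}
\begin{proof}
In case (a), $\Sigma_N$ is revealing for every $N$, with the same $g$ and $j_0$ as $\Sigma^+$. In cases (b) and (c) there is a $j$, equal to $0$ in case (b), such that $(N-1)GA^jF+G^+(A^+)^jF^+$ vanishes for at most one $N$. So $\Sigma_N$ is revealing for all large $N$. The formulas for the responses give
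\[
\mathcal J_i(u,u^{-i})\le\tfrac12\QQ(u)+C_0N^{-1}\|u\|^2+C'(1+\|u\|),
\]
where only $C'$ depends on $N$ and $u^{-i}$. For $N>2C_0/|\mu|$, choose $f\in\HH^0$ with $\frac12\QQ(f)+C_0\|f\|^2/N<0$. Apply Lemma \ref{probe} to $\Sigma_N$, with $\epsilon$ small and $\mathfrak n=y^{i,0}/\lambda$, where $y^{i,0}$ is the signal under $u^i=0$. Then $u=\lambda\pi$ is sampled, and its cost tends to $-\infty$ as $\lambda\to\infty$.
\end{proof}

Case (a) is compatible with (H2), as Section \ref{sec:app} shows. The rest of this section assumes (H1)--(H2) and measures how large a profitable deviation must be.

\subsection{The mean-field profile and its perturbations}
We restore the agent index in $Z^j,z^{*,j},u^{*,j},X^{*,j}$; no index means $j=1$. For any profile, screening gives
\[
G(x^j-x^{(N)})=G(Z^j-Z^{(N)})+G\bar\xi^{u^j}-G\bar\xi^{u^{(N)}}.
\]
Therefore
\begin{equation}\label{net}
z^j=z^{*,j}+\textstyle\int\Delta,\qquad\Delta=\Delta^0+\LL u^{(N)},\qquad\LL w:=G^+\eta^w-G\bar\xi^w .
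\end{equation}
Here $\Delta^0=G^+x^{(N),0}-GZ^{(N)}$, and $x^{(N),0}$ is the state average under zero controls.

Put $\Psi w=\Phi(\int\LL w)$. This is a bounded linear function of the state of a linear SDE with bounded coefficients and input $w$. So for $a\in[0,1]$ the equation $w=a\Psi w+f$ is again such an SDE. It has a unique solution $w=\mathcal R_af$. The operator $\mathcal R_a$ is causal, it preserves $\HH^0$, and
\begin{equation}\label{res}
\|w\|_p+[\Psi w]_p+[\LL w]_p\le C_p\|f\|_p\qquad\text{uniformly in }a\in[0,1].
\end{equation}

In the \emph{mean-field profile} $\bar u$, each agent applies $\Phi$ to her actual net signal: $\bar u^j=\Phi(\bar z^j)$. We write $\bar x^j,\bar z^j,\bar\Delta$ for the corresponding processes. By \eqref{net}, this system has a unique solution, with $\bar u^{(N)}=\mathcal R_1\big(u^{*,(N)}+\Phi(\int\Delta^0)\big)$. It is admissible by Remark \ref{rem:adm}. The laws of $\sqrt N\Delta^0$ and $\sqrt Nu^{*,(N)}$ do not depend on $N$, because $\sqrt N(W^{(N)},\overline W^{(N)})$ is a Brownian motion independent of $W^0$. Hence \eqref{res} and the standard SDE estimate give
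\begin{equation}\label{lln}
[\bar\Delta]_p+\|\bar u^{(N)}\|_p+[\bar x^{(N)}]_p+\|\bar u^1-u^*\|_p+[\bar x^1-X^*]_p\le C_pN^{-1/2}.
\end{equation}

By symmetry it suffices to let $\mathcal A_1$ deviate. We write her control as
\[
u^1=\Phi(z^1)+v,
\]
so that $v\in\HH$ is her departure from the recommended action. We call $v$ admissible if $u^1$ is admissible. We treat two conventions together:

(OL) the other agents keep their control processes $\bar u^j$, and we put $a=1/N$;

(FB) the other agents keep their feedback laws $u^j=\Phi(z^j)$, and we put $a=1$.

\noindent Let $w=u^{(N)}-\bar u^{(N)}$. By \eqref{net}, in both cases
\begin{equation}\label{pert}
z^j=\bar z^j+\textstyle\int\LL w,\qquad\Phi(z^j)=\bar u^j+\Psi w,\qquad w=a\Psi w+v/N .
\end{equation}
Let $\Gamma_N(v)$ be the resulting decrease in the cost of $\mathcal A_1$. Define the Nash errors
\[
\varepsilon_N=\sup\{\Gamma_N(v):v\text{ admissible}\},\qquad\varepsilon_N(p,\rho)=\sup\{\Gamma_N(v):v\text{ admissible},\ \|v\|_p\le\rho\}.
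\]

The cost is a bounded quadratic form in $(x^1,u^1,x^{(N)},u^{(N)})$, where states carry the norm $[\cdot]_2$ and controls the norm $\|\cdot\|$. By \eqref{lln}, the unperturbed quadruple is within $CN^{-1/2}$ of $(X^*,u^*,0,0)$. Its increment is $(\xi^{v+\Psi w-w}+\eta^w,\,v+\Psi w,\,\eta^w,\,w)$, which by \eqref{res} is within $C\|v\|/N$ of $(\xi^v,v,0,0)$. Proposition \ref{prop:mfe} now gives
\begin{equation}\label{exp}
\big|\Gamma_N(v)+\ell(v)+\tfrac12\QQ(v)\big|\le CN^{-1/2}\|v\|+CN^{-1}\|v\|^2,\qquad v\in\HH .
\end{equation}

\subsection{What a deviating agent can learn}
Given $v\in\HH$, define $h$ and $\widetilde W$ by
\[
h_t+G\int_0^te^{A(t-s)}\bar\sigma h_s\dd s=\Delta_t,\qquad\widetilde W=\overline W^1+\textstyle\int h .
\]
By \eqref{Z} and \eqref{net}, $z^1$ is the same functional of $(W^1,\widetilde W)$ as $z^*$ is of $(W^1,\overline W^1)$. So the filtration $\mathscr Z$ of $z^1$ is contained in the filtration $\mathscr G$ of $(W^1,\widetilde W)$. Every admissible $v$ is $\mathscr Z$-progressive. Since $\Delta=\bar\Delta+\LL w$, Gronwall's inequality gives
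\begin{equation}\label{h}
h=\bar h+h^v,\qquad[\bar h]_p\le C_pN^{-1/2},\qquad[h^v]_p\le C_pN^{-1}\|v\|_p,
\end{equation}
where $\bar h$ does not depend on $v$, and $v\mapsto h^v$ is linear and causal.

\begin{lemma}\label{info}
(i) $\E\big|\E[e_t|\mathscr Z_t]\big|^2\le C\|h\|^2$.

(ii) Let $M$ be a square-integrable stochastic integral against $\dd W^0$, and let $\hat M_t=\E[M_t|\mathscr G_t]$. For every $\mathscr G$-stopping time $\tau\le T$,
\[
\E|\hat M_{t\wedge\tau}|^2\le\E\int_0^\tau\E\big[|M_s|^2\big|\mathscr G_s\big]\,\E\big[|h_s|^2\big|\mathscr G_s\big]\dd s .
\]
\end{lemma}
\begin{proof}
(i) The error $e_t$ is a Wiener integral of $(W^1,\overline W^1)$ with a bounded kernel. Let $e'_t$ be the same integral of $(W^1,\widetilde W)$, so that $\E|e_t-e'_t|^2\le C\|h\|^2$. Choose $c>0$ with $\operatorname{Cov}(e_t)\le cI$ for all $t$, and write $\E[e'_t|\mathscr Z_t]=\varphi(z^1|_{[0,t]})$. Since $e_t$ is Gaussian and independent of $z^*|_{[0,t]}$,
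\[
\E\exp\Big(\frac1c\langle\varphi(z^*),e_t\rangle-\frac1{2c}|\varphi(z^*)|^2\Big)\le1 .
\]
By F\"ollmer's inequality \cite[Proposition 1]{Lehec}, the law of $(W^1,\widetilde W)$ has relative entropy at most $\|h\|^2/2$ with respect to Wiener measure. The entropy inequality $\int U\dd P'\le H(P'|P)+\log\int e^U\dd P$ therefore yields
\[
\frac1{2c}\E|\varphi(z^1)|^2=\E\Big[\frac1c\langle\varphi(z^1),e'_t\rangle-\frac1{2c}|\varphi(z^1)|^2\Big]\le\frac12\|h\|^2 .
\]

(ii) The observation $(W^1,\widetilde W)$ has the square-integrable drift $(0,h)$, and $M$ has zero covariation with its noise. The Fujisaki--Kallianpur--Kunita equation (\cite{FKK}; see also \cite[Theorem 8.1]{LS} and \cite[Section VI.8]{RW}) then reads
\begin{equation}\label{fkk}
\hat M_t=\int_0^t\operatorname{Cov}(M_s,h_s|\mathscr G_s)\,\dd I_s,
\end{equation}
where $I_t=\widetilde W_t-\int_0^t\E[h_s|\mathscr G_s]\dd s$ is a $\mathscr G$-Brownian motion. The It\^o isometry and the conditional Cauchy--Schwarz inequality give the claim.
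\end{proof}

For admissible $v$ and $\kappa\in(0,1]$, we stop when the energy spent reaches $\kappa^2N^2$:
\[
\tau=T\wedge\inf\Big\{t:\int_0^t|v_s|^2\dd s\ge\kappa^2N^2\Big\},\qquad v'=v\one_{[0,\tau]},\qquad v''=v-v' .
\]
Then $\tau$ is a $\mathscr G$-stopping time, $h=\bar h+h^{v'}$ on $[0,\tau]$, and
\begin{equation}\label{stop}
\|v'\|_4^2\le\kappa N\|v'\|,\qquad\mathbb P(\tau<T)\le\frac{\|v\|^2}{\kappa^2N^2},\qquad\|v''\|^2=\E\Big(\int_0^T|v|^2\dd t-\kappa^2N^2\Big)^+ .
\end{equation}

\begin{lemma}\label{first}
Every admissible $v$ satisfies
\[
\big|\Gamma_N(v)+\tfrac12\QQ(v)\big|\le CN^{-1/2}\big(\|v\|+\|v\|^2\big).
\]
\end{lemma}
\begin{proof}
By \eqref{exp}, it suffices to bound $\ell(v)$. The process $v+\Theta\bar\xi^v$ is $\mathscr Z$-adapted. By Lemma \ref{info}(i) and \eqref{h}, the first term of \eqref{ell} is at most $C\|v\|(N^{-1/2}+\|v\|/N)$ in absolute value.

For the second term take $\kappa=1$ and $M_t=e^{-At}\tilde X^*_t$. Lemma \ref{info}(ii), \eqref{h} and \eqref{stop} give
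\[
\E|\hat M_{t\wedge\tau}|^2\le T[M]_4^2\,[\bar h+h^{v'}]_4^2\le CN^{-1}(1+\|v\|).
\]
Consequently
\begin{align*}
\Big|\E\int_0^T\langle S^\Lambda v',\tilde X^*\rangle\dd t\Big|&=\Big|\E\int_0^T\langle S^\Lambda_tv'_t,e^{At}\hat M_{t\wedge\tau}\rangle\dd t\Big|\le CN^{-1/2}\|v\|(1+\|v\|)^{1/2},\\
\Big|\E\int_0^T\langle S^\Lambda v'',\tilde X^*\rangle\dd t\Big|&\le C\|v\|\,[\tilde X^*]_4\,\mathbb P(\tau<T)^{1/4}\le CN^{-1/2}\|v\|^{3/2}.
\end{align*}
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{second}
There is $\kappa\in(0,1]$, independent of $N$, such that every admissible $v$ satisfies
\[
\QQ(v)\ge\frac\nu4\|v\|^2-C\,\E\Big(\int_0^T|v|^2\dd t-\kappa^2N^2\Big)^+-\frac C{N^2}.
\]
If $\Sigma^+$ is screened, then $\QQ(v)\ge\nu\|v\|^2$ for every admissible $v$.
\end{lemma}
\begin{proof}
Take $M_t=e^{-At}\tilde\xi^{v'}_t$. With constants independent of $\kappa$, \eqref{h} and \eqref{stop} give
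\[
[M]_2\le C\|v'\|,\qquad[M]_4^2\le C\kappa N\|v'\|,\qquad[h^{v'}]_4^2\le C\kappa\|v'\|/N,\qquad[\bar h]_8^4\le CN^{-2}.
\]
On $[0,\tau]$ we have $|h|^2\le2\kappa^2+2\kappa^{-2}|\bar h|^4+2|h^{v'}|^2$. By Lemma \ref{info}(ii) and the Cauchy--Schwarz inequality,
\[
\E|\hat M_{t\wedge\tau}|^2\le C\kappa^2[M]_2^2+C[M]_4^2\big(\kappa^{-2}[\bar h]_8^4+[h^{v'}]_4^2\big)\le C\big(\kappa\|v'\|+\kappa^{-2}N^{-1}\big)^2 .
\]
Hence \eqref{nu} gives $\QQ(v')\ge\nu\|v'\|^2-C\|v'\|(\kappa\|v'\|+\kappa^{-2}N^{-1})$. Fix $\kappa$ with $C\kappa\le\nu/4$, and from now on let constants depend on it. Then $\QQ(v')\ge\frac\nu2\|v'\|^2-CN^{-2}$. Moreover,
\[
\QQ(v)\ge\QQ(v')-C\|v'\|\|v''\|-C\|v''\|^2,\qquad\|v\|^2=\|v'\|^2+\|v''\|^2.
\]
Young's inequality and \eqref{stop} give the first claim.

Now let $\Sigma^+$ be screened. Then $\LL$ is a Volterra operator with a bounded deterministic kernel, and $\Delta^0$ is a Wiener integral of the individual noises. Enlarge $\mathscr G$ to $\mathscr G'$ by adding $(W^j,\overline W^j)$ for $2\le j\le N$. The process $h^v$ is a pathwise function of $v$, so it is $\mathscr G'$-adapted. Also $\bar h_t$ is the sum of a $\mathscr G'$-adapted process and $\int_0^t\beta(t,s)\dd\overline W^1_s$, with $\beta$ bounded and deterministic. Substituting $\dd\overline W^1=\dd\widetilde W-h\,\dd s$ gives a linear Volterra equation for $h$ with $\mathscr G'$-adapted data. Thus $h$ is $\mathscr G'$-adapted, and the covariance in \eqref{fkk}, written for $\mathscr G'$, vanishes. So $\E[\tilde\xi^v_t|\mathscr G'_t]=0$, and \eqref{nu} gives the second claim.
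\end{proof}

The next lemma shows that deviations of order $N$ can be profitable.

\begin{lemma}\label{big}
Let $\Sigma^+$ be revealing, $\mu<0$ and $0<\theta<|\mu|/2$. There is $N_\theta$ such that, for all $N\ge N_\theta$, $0<\rho\le N$ and $2\le p<\infty$,
\[
\varepsilon_N=\infty,\qquad\varepsilon_N(2,\rho)\ge\theta\rho^2,\qquad\varepsilon_N(p,\rho)\ge c_p\rho^pN^{2-p},
\]
where $c_p>0$ does not depend on $N$ or $\rho$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a large deviation.} Choose $f\in\HH^0$ with $\|f\|=1$ and $-\frac12\QQ(f)>\theta$. Let $a_\infty=0$ under (OL) and $a_\infty=1$ under (FB). Apply Lemma \ref{probe} to $\Sigma^+$ and the target $\mathcal R_{a_\infty}f$, with accuracy $\epsilon$. The resulting $t_j$, $\psi_j$ and $C_\epsilon$ do not depend on $N$. For $\lambda\ge2$ put
\[
\check u=\one_{[t_0,T]}\bar u^1,\qquad\mathfrak n=\lambda^{-1}\big(\bar z^1-a\textstyle\int\LL\check u\big).
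\]
Then $[\mathfrak n]_2\le C/\lambda$. Let $\pi$ and $\zeta=\int G^+\eta^\pi+\mathfrak n$ be given by the lemma, and define
\[
w=\lambda\pi-a\check u,\qquad v=N(w-a\Psi w).
\]
By \eqref{pert}, $w$ is the change in the control average caused by $v$, and
\[
z^1=\lambda\big(\zeta-\textstyle\int G\bar\xi^\pi\big),\qquad v=\one_{[t_0,T]}\,N\big(\lambda\pi-a\Phi(z^1)\big).
\]
By induction, the first identity shows that $\pi_{t_j}$ is a Borel function of $z^1|_{[0,t_j]}$. The second identity and Remark \ref{rem:adm} then show that $v$ is admissible.

We have $v/(\lambda N)=(I-a\Psi)(\pi-a\check u/\lambda)$, and $\pi$ is bounded. Hence
\[
\Big\|\frac v{\lambda N}-f\Big\|\le C\Big(\epsilon+\frac{1+C_\epsilon}\lambda+\frac1N\Big),\qquad\|v\|_p\le C_{p,\epsilon}\lambda N .
\]
Choose $\epsilon$ small, and then $\lambda_0\ge2$ and $N_\theta$ large. By continuity of $\QQ$ and Lemma \ref{first}, for all $\lambda\ge\lambda_0$ and $N\ge N_\theta$,
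\begin{equation}\label{gain}
\|v\|\ge\lambda N/2,\qquad\Gamma_N(v)\ge\theta\|v\|^2 .
\end{equation}
Letting $\lambda\to\infty$ gives $\varepsilon_N=\infty$.

\textbf{Step 2: deviating on a rare event.} Fix $\lambda=\lambda_0$ and let $E\in\sigma(\bar z^1_{t_0})$. Since $v$ vanishes before $t_0$, all processes under the deviation $\one_Ev$ agree on $E$ with those under $v$, and off $E$ with the unperturbed ones. So $\one_Ev$ is admissible by Remark \ref{rem:adm}, and
\[
E\longmapsto\big(\Gamma_N(\one_Ev),\ \|\one_Ev\|_p^p\big)
\]
is a finite $\mathbb R^2$-valued measure, absolutely continuous with respect to $\mathbb P$. The process $\bar z^1$ is a Brownian motion plus a drift of finite energy, so $\bar z^1_{t_0}$ has a density and this measure has no atoms. By Lyapunov's theorem \cite{Lin}, its range is convex.

Since $\rho\le N\le\|v\|_p$, we can choose $E$ on which the measure equals $\rho^p/\|v\|_p^p$ times its total value. Then $\|\one_Ev\|_p=\rho$, and \eqref{gain} gives
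\[
\varepsilon_N(p,\rho)\ge\theta\rho^p\,\frac{\|v\|^2}{\|v\|_p^p}.
\]
The right side equals $\theta\rho^2$ for $p=2$, and is at least $c_p\rho^pN^{2-p}$ in general.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let (H1)--(H2) hold, and adopt either (OL) or (FB). There are $\kappa>0$ and $N_0$ such that (i)--(iii) hold for $N\ge N_0$ and $2\le p<\infty$.

(i) If a relaxed compensator exists, or if $\Sigma^+$ is screened, then $\varepsilon_N\le C/N$.

(ii) In all cases $\varepsilon_N(\infty,\kappa N)\le C/N$, and $\varepsilon_N(p,\rho)\le C_p(\rho^pN^{2-p}+N^{-1})$ for every $\rho>0$.

(iii) If $\Sigma^+$ is revealing and $\mu<0$, then $\varepsilon_N=\infty$, and $\varepsilon_N(p,\rho)\ge c_p\rho^pN^{2-p}$ for $0<\rho\le N$. Hence, for fixed $\rho>0$ and $N\to\infty$,
\[
\varepsilon_N(p,\rho)\asymp N^{2-p},\qquad2\le p\le3 .
\]

(iv) If $\Sigma^+$ is revealing, then for every $\rho>0$,
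\[
\lim_{N\to\infty}\varepsilon_N(2,\rho)=\tfrac12\max(-\mu,0)\,\rho^2 .
\]
\end{theorem}
\begin{proof}
For any $c>0$ and all large $N$,
\begin{equation}\label{elem}
\sup_{s\ge0}\big\{-cs^2+CN^{-1/2}(s+s^2)\big\}\le C'/N ,
\end{equation}
where $C'$ depends only on $c$ and $C$. In case (i), either \eqref{mu} or the second claim of Lemma \ref{second} bounds $\QQ(v)$ below by a positive multiple of $\|v\|^2$. Lemma \ref{first} and \eqref{elem} give the result.

In general, Lemmas \ref{first} and \ref{second} and \eqref{elem} give, for admissible $v$,
\[
\Gamma_N(v)\le\frac CN+C\,\E\Big(\int_0^T|v|^2\dd t-\kappa^2N^2\Big)^+ .
\]
The expectation vanishes if $\|v\|_\infty\le\kappa N$, and it is always at most $(\kappa N)^{2-p}\|v\|_p^p$. This proves (ii). Part (iii) follows from (ii) and Lemma \ref{big} with $\theta=|\mu|/4$.

For (iv), Lemma \ref{first} and \eqref{mu} give the upper bound. The lower bound follows by taking $v=0$ if $\mu\ge0$, and from Lemma \ref{big} with $\theta\uparrow|\mu|/2$ if $\mu<0$.
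\end{proof}

\begin{remark}
In case (iii), the customary error bound $O(N^{-1/2})$ holds against $\|\cdot\|_p$-bounded deviations exactly when $p\ge5/2$. If $D+\bar D=0$ and $\mu\ne0$, cases (i) and (iii) are exhaustive under (H1)--(H2). Then $\varepsilon_N$ is either $O(1/N)$ or infinite for all large $N$.
\end{remark}

\section{Application}\label{sec:app}
In Problem (EX) the data are centered, $A=D=0$, and the only interaction matrix in \eqref{state} that can be nonzero is $\bar G$. We have
\[
B=\begin{pmatrix}B_0\\0\end{pmatrix},\quad F=\begin{pmatrix}F_0\\0\end{pmatrix},\quad G=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad\bar G=\begin{pmatrix}0&0\\G_0&0\end{pmatrix}.
\]
So $\Sigma$ is screened, while $\Sigma^+$ is screened if $G_0=0$ and revealing otherwise. Moreover,
\[
\QQ(v)=R\|v\|^2-\gamma\,\E\Big(\int_0^Tv_t(B_0\dd t+F_0\dd W^0_t)\Big)^2 .
\]
Put $\vartheta=B_0^2T/F_0^2$, and let $\varkappa>1$ be the unique solution of $\varkappa-1-\log\varkappa=\vartheta$.

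\begin{proposition}
In Problem (EX), $\nu=R-\gamma F_0^2(1+\vartheta)$ and $\mu=R-\gamma F_0^2\varkappa$. If $\nu>0$, there is a mean-field equilibrium that does not depend on $G_0$, with strategy
\[
u^*_t=\frac{\gamma B_0\,\hat s_t}{R-\gamma F_0^2-\gamma B_0^2(T-t)},
\]
where $\hat s$ is the manager's conditional mean of her surplus. If $R>\gamma F_0^2\varkappa$, it gives an $O(1/N)$-Nash equilibrium for every $G_0$. In the nonempty range
\begin{equation}\label{window}
1+\vartheta<\frac R{\gamma F_0^2}<\varkappa,
\end{equation}
it gives an $O(1/N)$-Nash equilibrium if $G_0=0$. If \eqref{window} holds and $G_0\ne0$, then for all large $N$ the game has no open-loop $\varepsilon$-Nash equilibrium for any finite $\varepsilon$, and Theorem \ref{thm:main}(iii)--(iv) apply.
\end{proposition}
\begin{proof}
For deterministic $v$, $\QQ(v)=(R-\gamma F_0^2)\|v\|^2-\gamma B_0^2(\int_0^Tv\,\dd t)^2$. The Cauchy--Schwarz inequality gives $\nu$.

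The form $\QQ$ involves only the first state coordinate, so \eqref{ric} may be taken scalar. With control weight $R'$, the function $P(s)=-\Pi_{T-s}$ must satisfy
\[
P'=\frac{B_0^2P^2}{R'-F_0^2P},\qquad P(0)=\gamma,\qquad R'-F_0^2P>0\ \text{ on }[0,T].
\]
This requires $c:=R'/(\gamma F_0^2)>1$. Separating variables, the denominator reaches zero at $s=(F_0/B_0)^2(c-1-\log c)$. So the equation is solvable exactly when $c>\varkappa$, which gives $\mu$.

The range \eqref{window} has length $\log\varkappa>0$. The formula for $u^*$ is \eqref{ustar}: here $R^\Lambda=R-\gamma F_0^2$, and the quadratic form of $K_t+\Lambda_t$ is $-\gamma R^\Lambda/(R^\Lambda-\gamma B_0^2(T-t))$ times the squared surplus. The remaining statements follow from Proposition \ref{prop:mfe} and Theorems \ref{thm:none} and \ref{thm:main}.
\end{proof}

For the market parameters of \cite{CNW}, namely $B_0=0.09$, $F_0=0.25$ and $T=1$, we get $\vartheta=0.1296$ and $1.59<\varkappa<1.60$. So \eqref{window} holds whenever $1.13\le R/(\gamma F_0^2)\le1.59$.

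\section{Conclusion}
Without public observation, the limiting agent and the agent of a large finite game can face different convexity thresholds. In a centered model with a screened individual system, the limiting agent faces $\nu$. If the aggregate system is revealing, the finite agent faces the full-information modulus $\mu$, because her $1/N$ impact lets her measure the common noise. In that setting, and for $\mu\ne0$, a relaxed compensator is necessary and sufficient for the mean-field profile to be an approximate Nash equilibrium.

We have not determined the unconstrained Nash error at $\mu=0$ for a revealing aggregate system. Also left open are a classification of the systems that are neither screened nor revealing (Remark \ref{gap}), uniqueness of the mean-field equilibrium, and its existence for uncentered data.

\appendix
\section{Proof of Lemma \ref{probe}.}\label{app}
We perturb $f$ so that the noiseless output determines the noise, and then make the resulting rule Lipschitz. The differentiation of outputs in Step 2 is borrowed from the inversion of deterministic linear systems \cite{Sil}.

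Step processes whose values are bounded continuous functions of finitely many past values of $W^0$ are dense in $\HH^0$. In such a process, replace $W^0_s$ by $W^0_s-W^0_{s\wedge t_0}$, set the process to zero before $t_0$, and let $t_0\downarrow0$. This shows that we may assume the following: $f$ is a bounded step process, it vanishes before some $t_0>0$, and it is adapted to $(W^0_t-W^0_{t_0})_{t\ge t_0}$.

\noindent\textbf{Step 1: keeping the visible diffusion coefficient away from zero.} Put $c=gGA^{j_0}$, and choose $\bar e\in\mathbb R^m$ with $cF\bar e=1$. Fix $\delta>0$, and $\varrho>0$ with $|cD|\varrho\le\delta/2$. Let $t_0<\dots<t_J=T$ refine the grid of $f$. We define a control $f'$, its response $\xi=\xi^{f'}$ and events $\Omega_j$ recursively. Put $f'=0$ on $[0,t_0)$ and $\Omega_0=\Omega$. Let $s_j\in\{-1,1\}$ be the sign of $c(D\xi_{t_j}+Ff_{t_j})$, with $s_j=1$ at zero, and set
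\[
f'=\one_{\Omega_j}(f_{t_j}+\delta s_j\bar e)\ \text{ on }[t_j,t_{j+1}),\qquad\Omega_{j+1}=\Omega_j\cap\Big\{\max_{t_j\le t\le t_{j+1}}|\xi_t-\xi_{t_j}|<\varrho\Big\}.
\]
Then
\begin{equation}\label{away}
|c(D\mathsf x+Ff'_{t_j})|\ge\delta/2\qquad\text{on }\Omega_j,\text{ whenever }|\mathsf x-\xi_{t_j}|\le\varrho .
\end{equation}
The control $f'$ is bounded uniformly in the grid. The fourth-moment estimate for the increments of $\xi$ therefore gives $\mathbb P(\Omega_J^c)\le C\varrho^{-4}\sum_j(t_{j+1}-t_j)^2$. Taking $\delta$ small and then the grid fine, we obtain $\|f'-f\|\le\epsilon/2$.

\noindent\textbf{Step 2: recovering the noise.} Let $\zeta'=\int G\xi$, and let $\mathscr O_j$ be the completed $\sigma$-field generated by $\zeta'|_{[0,t_j]}$. We claim that $\Omega_j$ and the path $\one_{\Omega_j}(\xi,W^0-W^0_{t_0})|_{[t_0,t_j]}$ are $\mathscr O_j$-measurable. This implies that $f'_{t_j}$ is $\mathscr O_j$-measurable.

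The claim holds for $j=0$, since $\xi_{t_0}=0$. Suppose it holds up to $j$, so that $f'|_{[0,t_{j+1})}$ is $\mathscr O_j$-measurable. Put $\chi^l=gGA^l\xi$. Then $\chi^0=g\dot\zeta'$, and Definition \ref{rev} gives
\[
\dd\chi^l=(\chi^{l+1}+gGA^lBf')\dd t,\qquad0\le l<j_0.
\]
By repeated differentiation, the path of $\chi:=\chi^{j_0}=c\xi$ on $[0,t_{j+1}]$ is $\mathscr O_{j+1}$-measurable. On $\Omega_j$, for $t\in[t_j,t_{j+1}]$ and until $|\xi_t-\xi_{t_j}|$ reaches $\varrho$,
\[
\dd W^0=\frac{\dd\chi-c(A\xi+Bf'_{t_j})\dd t}{c(D\xi+Ff'_{t_j})},\qquad\dd\xi=(A\xi+Bf'_{t_j})\dd t+(D\xi+Ff'_{t_j})\dd W^0 .
\]
Substituting the first equation into the second gives an SDE for $(\xi,W^0-W^0_{t_0})$ driven by the continuous semimartingale $(t,\chi)$. On $\Omega_j$, its initial value and parameters are $\mathscr O_j$-measurable.

Compose the coefficients with the projection onto the ball $\{|\mathsf x-\xi_{t_j}|\le\varrho\}$, and set the coefficients and the initial value to zero off $\Omega_j$. By \eqref{away}, the coefficients are now bounded and Lipschitz. The solution of such an equation is unique and is the uniform limit in probability of its Euler approximations \cite[Sections V.3--V.4]{Protter}. So its path on $[t_j,t_{j+1}]$ is $\mathscr O_{j+1}$-measurable. By uniqueness, on $\Omega_j$ it agrees with $(\xi,W^0-W^0_{t_0})$ up to and including the hitting time of the boundary of the ball. It therefore determines $\Omega_{j+1}$ and, on that event, the required path. This proves the claim for $j+1$.

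\noindent\textbf{Step 3: a Lipschitz rule.} Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on $C([0,t_j];\mathbb R^k)$. By Step 2, we can therefore make
\[
\epsilon_j=\big(\E|\psi_j(\zeta'|_{[0,t_j]})-f'_{t_j}|^2\big)^{1/2}
\]
as small as we wish with a bounded map $\psi_j$ of some Lipschitz constant $L_j$. Let $\pi$ be the resulting control, and put $d_j=\|(\pi-f')\one_{[0,t_j)}\|$. Then $d_0=0$. The $L^2$ norm of $\sup_{t\le t_j}|\zeta_t-\zeta'_t|$ is at most $Cd_j+[\mathfrak n]_2$, so
\[
d_{j+1}\le d_j+\sqrt T\big(\epsilon_j+L_j(Cd_j+[\mathfrak n]_2)\big).
\]
In the resulting bound for $d_J$, the coefficient of $\epsilon_j$ depends only on $L_{j+1},\dots,L_{J-1}$. Choose $\psi_{J-1},\psi_{J-2},\dots,\psi_0$ in this order, so that each $\epsilon_j$ contributes at most $\epsilon/(2J)$. Then $\|\pi-f'\|\le\epsilon/2+C_\epsilon[\mathfrak n]_2$, and Step 1 completes the proof.\qed

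\begin{thebibliography}{99}

\bibitem{ACC} Armilio P, Campi L, \c{C}etin U (2026) A Kyle-Back mean-field model with a large population of insiders. arXiv:2612.30973.

\bibitem{BT} Bar-Shalom Y, Tse E (1974) Dual effect, certainty equivalence, and separation in stochastic control. \emph{IEEE Trans. Autom. Control} 19(5): 494-500.

\bibitem{BFH} Bensoussan A, Feng X, Huang J (2021) Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. \emph{Math. Control Relat. Fields} 11(1): 23-46.

\bibitem{CF} Campi L, Fischer M (2018) $N$-player games and mean-field games with absorption. \emph{Ann. Appl. Probab.} 28(4): 2188-2242.

\bibitem{CLZ} Chen S, Li X, Zhou XY (1998) Stochastic linear quadratic regulators with indefinite control weight costs. \emph{SIAM J. Control Optim.} 36(5): 1685-1702.

\bibitem{CNW} Chen T, Nie T, Wu Z (2025) Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568.

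\bibitem{FC} Firoozi D, Caines PE (2021) $\epsilon$-Nash equilibria for major-minor LQG mean field games with partial observations of all agents. \emph{IEEE Trans. Autom. Control} 66(6): 2778-2786.

\bibitem{FKK} Fujisaki M, Kallianpur G, Kunita H (1972) Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.} 9: 19-40.

\bibitem{HMC} Huang M, Caines PE, Malham\'e RP (2007) Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Trans. Autom. Control} 52(9): 1560-1571.

\bibitem{LL} Lasry JM, Lions PL (2007) Mean field games. \emph{Jpn. J. Math.} 2(1): 229-260.

\bibitem{Lehec} Lehec J (2013) Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49(3): 885-899.

\bibitem{Lin} Lindenstrauss J (1966) A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.} 15: 971-972.

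\bibitem{LS} Liptser RS, Shiryaev AN (2001) \emph{Statistics of Random Processes I}, 2nd ed. (Springer, Berlin).

\bibitem{MZ} Maynard-Zhang L, Choi S, Sattar Y, Jedra Y, Dean S, Fazel M (2026) Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412.

\bibitem{Protter} Protter PE (2005) \emph{Stochastic Integration and Differential Equations}, 2nd ed. (Springer, Berlin).

\bibitem{RW} Rogers LCG, Williams D (2000) \emph{Diffusions, Markov Processes and Martingales}, Vol. 2 (Cambridge University Press, Cambridge).

\bibitem{Sil} Silverman LM (1969) Inversion of multivariable linear systems. \emph{IEEE Trans. Autom. Control} 14(3): 270-276.

\bibitem{SLY} Sun J, Li X, Yong J (2016) Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control Optim.} 54(5): 2274-2308.

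\bibitem{SX} Sun J, Xiong J (2022) Stochastic linear-quadratic optimal control with partial observation. arXiv:2202.13632.

\bibitem{Wang} Wang Y (2026) Stationary robust mean-field games under model mismatches. arXiv:2606.22579.

\bibitem{Yu} Yu Z (2013) Equivalent cost functionals and stochastic linear quadratic optimal control problems. \emph{ESAIM Control Optim. Calc. Var.} 19(1): 78-90.

\end{thebibliography}
\end{document}
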